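# A Square-Root Law in the Sample Size for the Length of Pitman's Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Summary**

For a normal mean with known variance, $k$ times more observations make the confidence interval $\sqrt k$ times shorter. We ask whether Pitman's interval for a location parameter shrinks at least that fast for every population. At a fixed confidence level it does not. After averaging over levels it does, for exactly one choice of weights, with equality only for the normal population. The proofs use couplings with normal variables and convexity properties of the normal density-quantile function.

*Key words:* Characterization of normality; Fiducial distribution; Location parameter; Superadditivity

## 1 Introduction and Lemmas

Let $X_i=\theta+\varepsilon_i$, $i=1,\dots,n$, where the $\varepsilon_i$ are independent with a known density $f$. Kagan et al. (2013) proved that the variance $V_n$ of the Pitman estimator of $\theta$ satisfies

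$$\frac1{V_{n+m}}\ge\frac1{V_n}+\frac1{V_m},\qquad (n+1)V_{n+1}\le nV_n. \tag{1}$$

Kagan and Malinovsky (2013) quoted the second inequality and then studied interval estimation. They showed that the standard intervals for the gamma and normal families become shorter on average as $n$ grows. Intervals centered at the sample mean also shrink when $f$ is symmetric and log-concave, by Proschan (1965). Neither of these results gives a rate. It is natural to ask whether the length of a confidence interval obeys a finite-sample law like (1), valid for all $f$. We have not found this question in the literature.

The interval that goes with the Pitman estimator (Pitman, 1939) is

$$\{t:\ \alpha/2<F_n(t)<1-\alpha/2\},\qquad F_n(t)=\frac{\int_{-\infty}^t\prod_i f(X_i-s)\,ds}{\int_{-\infty}^{\infty}\prod_i f(X_i-s)\,ds}.$$

Put $R_n=(X_2-X_1,\dots,X_n-X_1)$. Given the sample, the fiducial distribution $F_n$ is the law of $X_1-\tilde\varepsilon_1$, where $\tilde\varepsilon_1$ is drawn from the conditional law of $\varepsilon_1$ given $R_n$. Hence the interval has exact level $1-\alpha$, and its mean length $L_n(\alpha)$ does not depend on $\theta$.

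Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $z_u=\Phi^{-1}(1-u)$. Define the *level-averaged length*

$$A_n=\frac12\int_0^1 z_{\alpha/2}\,L_n(\alpha)\,d\alpha .$$

For a normal population, $A_n=\sigma/\sqrt n$.

It is proved below, with no moment or smoothness conditions, that $1/A_n^2$ is superadditive. Thus $A_{kn}\le A_n/\sqrt k$. For arbitrary $m>n$, the bound $A_m\le\sqrt{n/m}\,A_n$ holds up to a factor $1.1$. No other weighting of the levels obeys the square-root law, and in particular no single level does. In fact $L_2(\alpha)/L_1(\alpha)$ can be arbitrarily large.

Set $J(p)=\varphi(\Phi^{-1}(p))$ and $J(0)=J(1)=0$. Then $J(p)=J(1-p)$ and $J''=-1/J$. For a random variable $U$ with conditional distribution function $F(t|R)$ given a random vector $R$, put

$$M(U|R)=E\int_{-\infty}^\infty J(F(t|R))\,dt\in[0,\infty].$$

This quantity is unchanged if $U$ changes sign or a function of $R$ is added to it. By Jensen's inequality, it does not increase when more variables are added to $R$. Since $\frac12\int_0^{2p}z_{\alpha/2}\,d\alpha=J(p)$ for $p\le1/2$, Tonelli's theorem gives

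$$A_n=E\int J(F_n(t))\,dt=M(\varepsilon_1|R_n). \tag{2}$$

So $A_{n+1}\le A_n$ is immediate, and the issue is the rate.

Call $Y$ *admissible for $R$* if it is standard normal and independent of $R$. When $F(\cdot|R)$ is continuous, the *normal score* $Y_0=\Phi^{-1}(F(U|R))$ is admissible. The first lemma is a conditional form of the classical Hoeffding–Fréchet bound for a covariance.

**Lemma 1.** *Let $F(\cdot|R)$ be continuous, with median $\mu=\mu(R)$.*

*(i) If $M(U|R)<\infty$, then $E|U-\mu|<\infty$.*

*(ii) If $E|U|<\infty$, then $E(UY_0)=M(U|R)$. If this is finite, then for every admissible $Y$ the product $UY$ is integrable and $E(UY)\le M(U|R)$, with equality only if $Y=Y_0$ a.s.*

*Proof.* We use the representation $U-\mu=\int(1_{\{U>t\}}-1_{\{\mu>t\}})\,dt$. Concavity gives $J(p)\ge2\varphi(0)\min(p,1-p)$, and (i) follows.

In (ii), $\mu$ is integrable, so $E(\mu Y)=0$ by independence. If an event $C$ has conditional probability $p$ given $R$, the Neyman–Pearson lemma gives $E(Y1_C|R)\le J(p)$, with equality only for $C=\{Y>z_p\}$. For $p\le1/2$ it also gives $E(|Y|1_C|R)\le2J(p)$. Therefore, when $M(U|R)<\infty$, Fubini's theorem applies and

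$$E(UY)=E\int E\big(Y1_{\{U>t\}}\,\big|\,R\big)\,dt\le M(U|R).$$

For $Y=Y_0$ one has $(1_{\{U>t\}}-1_{\{\mu>t\}})Y_0\ge0$, and the conditional bound is attained for each $t$. Thus equality holds, whether or not $M(U|R)$ is finite.

If equality holds for $Y$, then almost surely $Y$ and $Y_0$ lie on the same side of $\Phi^{-1}(F(t|R))$ for all $t$ in a countable dense set. By continuity of $F(\cdot|R)$, this forces $Y=Y_0$. ∎

Lemma 1 and the Cauchy–Schwarz inequality show that $A_n\le\sqrt{V_n}$. In particular, $A_n$ is finite whenever $V_n$ is.

**Lemma 2.** *If for some $n$ the fiducial distribution $F_n$ is almost surely normal, then $f$ is normal.*

*Proof.* The hypothesis forces $f>0$ a.e. Hence, for Lebesgue almost every $x\in\mathbb R^n$, the function $t\mapsto\sum_i\log f(x_i-t)$ agrees a.e. with a quadratic polynomial. Choose a sequence of such points $x$ tending to $0$. Each $f(x_i-\cdot)$ converges to $f(-\cdot)$ in $L^1$, and hence a.e. along a subsequence. So $n\log f(-t)$ is a.e. a finite limit of quadratic polynomials, and therefore agrees a.e. with a polynomial of degree at most two. Since $f$ is integrable, it is normal. ∎

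The last lemma is a case of the tensorization inequality of Latała and Oleszkiewicz (2000); see also Chafaï (2004). We include the short proof.

**Lemma 3.** *Let $\xi\in[0,1]$ be a function of independent variables $\varepsilon_1,\dots,\varepsilon_N$, and let $E_i$ denote expectation over $\varepsilon_i$ alone. Then*

$$J(E\xi)+(N-1)\,EJ(\xi)\le\sum_{i=1}^N EJ(E_i\xi).$$

*Proof.* By approximation we may assume that $\xi$ is bounded away from $0$ and $1$. Let $B(p,q)=J(q)+J'(q)(p-q)-J(p)\ge0$. From $J''=-1/J$,

$$B_{pp}=\frac1{J(p)},\qquad B_{pq}=-\frac1{J(q)},\qquad B_{qq}=\frac{J(p)+B}{J(q)^2}.$$

The Hessian has determinant $B/(J(p)J(q)^2)\ge0$, so $B$ is jointly convex.

Put $\xi_i=E(\xi|\varepsilon_1,\dots,\varepsilon_i)$. The pair $(\xi_i,\xi_{i-1})$ is the conditional expectation of $(\xi,E_i\xi)$ given $\varepsilon_1,\dots,\varepsilon_i$. Hence

$$EJ(\xi_{i-1})-EJ(\xi_i)=EB(\xi_i,\xi_{i-1})\le EB(\xi,E_i\xi)=EJ(E_i\xi)-EJ(\xi).$$

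Summing over $i$ completes the proof. ∎

## 2 Mean Length of Pitman's Intervals

### 2.1 Pooling Two Samples

Consider independent samples from populations $f_1(x-\theta)$ and $f_2(x-\theta)$, with level-averaged lengths $A'$ and $A''$. Let $A$ be the level-averaged length for the pooled sample, whose fiducial distribution is defined by the product of the two likelihoods. Formula (2) holds for it as well.

**Theorem 1.** *With the convention $1/\infty=0$,*

$$\frac1{A^2}\ge\frac1{A'^2}+\frac1{A''^2}.$$

*If $A'$ and $A''$ are finite, equality holds if and only if $f_1$ and $f_2$ are both normal.*

*Proof.* Since $A\le\min(A',A'')$ by (2), we may assume that $A'$ and $A''$ are finite. They are positive, because the fiducial distributions are continuous.

Let $R'$ and $R''$ be the vectors of differences within the two samples, and put $R=(R',R'')$. Let $U$ be the first error of the first sample minus its conditional median given $R'$. Define $V$ in the same way from the second sample. Both are integrable by Lemma 1(i).

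Put $D=U-V$. The pair $(R,D)$ generates the same $\sigma$-field as the differences in the pooled sample. Thus

$$A'=M(U|R),\qquad A''=M(V|R),\qquad A=M(U|R,D)=M(V|R,D).$$

Let $Y$ be the normal score of $U$ given $(R,D)$. It is also the normal score of $V=U-D$ given $(R,D)$, so $E(UY)=E(VY)=A$. Let $H$ be the normal score of $D$ given $R$. Then $Y$, $H$ and $R$ are independent.

Take $a,b>0$ with $a^2+b^2=1$. Both $aY+bH$ and $bY-aH$ are admissible for $R$, so Lemma 1 gives

$$A'\ge aA+b\,E(UH),\qquad A''\ge bA-a\,E(VH).$$

Multiplying by $a$ and $b$ respectively and adding, we get

$$aA'+bA''\ge A+ab\,E(DH). \tag{3}$$

Next let $Y'$ and $Y''$ be the normal scores of $U$ given $R'$ and of $V$ given $R''$. The two samples are independent, so $bY'-aY''$ is admissible for $R$ and $E(UY'')=E(VY')=0$. By Lemma 1,

$$E(DH)=M(D|R)\ge E\big[D(bY'-aY'')\big]=bA'+aA''. \tag{4}$$

Together, (3) and (4) give $A\le a^3A'+b^3A''$. The choice $a=A''/\sqrt{A'^2+A''^2}$ turns the right side into $(A'^{-2}+A''^{-2})^{-1/2}$, which proves the inequality.

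Suppose equality holds. Then it holds in (4), so $H=bY'-aY''$ a.s. Given $R$, the variables $U$, $V$ and $D$ are nondecreasing functions $T_1(Y')$, $T_2(Y'')$ and $T(H)$ of their normal scores. For almost every value of $R$, therefore,

$$T_1(x)-T_2(y)=T(bx-ay)\quad\text{for almost all }(x,y)\in\mathbb R^2 .$$

Monotone functions are locally integrable, so we may apply $\partial_x\partial_y$ in the sense of distributions. This gives $T''=0$. Hence $T$, $T_1$ and $T_2$ are affine, and both fiducial distributions are almost surely normal. By Lemma 2, $f_1$ and $f_2$ are normal.

Conversely, for normal populations $1/A^2$ is the Fisher information in the sample, which is additive. ∎

Step (4) is the coupling argument of Tanaka (1973) for sums of independent variables. The idea of rotating a pair of normal variables tied to the data by monotone maps comes from the proof of the entropy power inequality in Rioul (2017).

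Returning to a single population, we obtain the following by induction on $k$.

**Corollary 1.** *For all $n\ge1$ and $k\ge2$, $A_{kn}\le A_n/\sqrt k$. If $A_n<\infty$, equality holds only for a normal population.*

Thus every nonnormal population with $A_n<\infty$ has $L_{kn}(\alpha)<L_n(\alpha)/\sqrt k$ on a set of levels of positive measure.

### 2.2 Adding One Observation

Superadditivity alone guarantees only a small gain from a single observation. The next result shows that the relative gain is always at least of order $1/n$, as it is in the normal case.

**Theorem 2.** *For every population and every $n\ge1$,*

$$A_{n+1}\le\frac{n+1}{n+\sqrt2}\,A_n.$$

*Proof.* Assume $A_n<\infty$, and put $N=n+1$ and $\theta=0$. Let $\tilde\varepsilon_1$ be a conditionally independent copy of $\varepsilon_1$ given $R_N$, and let $\Delta=\varepsilon_1-\tilde\varepsilon_1$. Then

$$P(\Delta\le t\,|\,\varepsilon_1,\dots,\varepsilon_N)=F_N(t),$$

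which is a symmetric function of the errors. Apply Lemma 3 to $\xi=F_N(t)$ and integrate over $t$. By symmetry and (2),

$$M(\Delta)+nA_N\le N\,M(\Delta|\varepsilon_1,\dots,\varepsilon_n), \tag{5}$$

where $M(\Delta)$ denotes the unconditional value.

The pairs $(\tilde\varepsilon_1,R_N)$ and $(\varepsilon_1,R_N)$ have the same law. Hence

$$M(\Delta|\varepsilon_1,\dots,\varepsilon_n)=M(\tilde\varepsilon_1|\varepsilon_1,\dots,\varepsilon_n)\le M(\tilde\varepsilon_1|R_n)=A_n .$$

Now let $Y$ and $\tilde Y$ be the normal scores of $\varepsilon_1$ and $\tilde\varepsilon_1$ given $R_N$. The variable $(Y-\tilde Y)/\sqrt2$ is admissible for $R_N$. Center $\varepsilon_1$ and $\tilde\varepsilon_1$ at their common conditional median, which leaves $\Delta$ unchanged. Lemma 1 then gives, as in (4),

$$M(\Delta)\ge M(\Delta|R_N)\ge E\big[\Delta(Y-\tilde Y)\big]/\sqrt2=\sqrt2\,A_N .$$

Substituting the last two bounds into (5) yields $(n+\sqrt2)A_N\le NA_n$. ∎

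**Corollary 2.** *For all $m\ge n$, $\ \sqrt m\,A_m\le1.1\sqrt n\,A_n$.*

*Proof.* Put $c=\sqrt2-1$. Since $(1+1/j)^c\le1+c/j$, Theorem 2 shows that $(j+1)^cA_j$ is nonincreasing in $j$.

Let $q$ be the largest multiple of $n$ not exceeding $m$, so that $q\le m\le2q-1$. By Corollary 1, $\sqrt q\,A_q\le\sqrt n\,A_n$. Also

$$\sqrt m\,A_m\le\Big(\frac mq\Big)^{1/2}\Big(\frac{q+1}{m+1}\Big)^{c}\sqrt q\,A_q .$$

The factor in front of $\sqrt q\,A_q$ increases with $m$. It is therefore at most $(2-x)^{1/2}((1+x)/2)^c$ with $x=1/q$. On $[0,1]$ this function is largest at $x=(4c-1)/(1+2c)$, where it is less than $1.092$. ∎

On the interval of level $1-\alpha$ one has $J(F_m(t))\ge\varphi(z_{\alpha/2})$. So (2) also gives a bound at each fixed level:

$$L_m(\alpha)\le\frac{1.1\,A_n}{\varphi(z_{\alpha/2})}\sqrt{\frac nm},\qquad m\ge n.$$

### 2.3 Uniqueness of the Weight

The weight $z_{\alpha/2}$ in the definition of $A_n$ cannot be changed, even if the law is required only for one pair of sample sizes and only for symmetric log-concave populations.

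**Theorem 3.** *Let $m\ne n$, and let $W$ be a probability measure on $(0,1)$ with $\int z_{\alpha/2}\,dW<\infty$. Suppose that*

$$\sqrt m\int L_m\,dW\le\sqrt n\int L_n\,dW \tag{6}$$

*for every symmetric log-concave $f$. Then $dW=\sqrt{\pi/2}\;z_{\alpha/2}\,d\alpha$.*

*Proof.* Fix $\omega>0$ and take $f_\delta(x)\propto\varphi(x)e^{\delta\cos\omega x}$ with $|\delta|<\min(1,\omega^{-2})$. These densities are symmetric and log-concave. Equality holds in (6) at $\delta=0$, and $\delta$ may have either sign. So the derivatives of the two sides at $\delta=0$ must agree. We compute them.

Let $\bar\varepsilon$ be the mean error and $r=(\varepsilon_i-\bar\varepsilon)_{i\le n}$. Given $r$, the density of $\sqrt n\,\bar\varepsilon$ is

$$p_\delta(g)\propto\varphi(g)e^{\delta K(g)},\qquad K(g)=\sum_{i=1}^n\cos\big(\omega r_i+\omega g/\sqrt n\big).$$

The length of the interval, multiplied by $\sqrt n$, is the distance between the quantiles of $p_\delta$ of orders $\alpha/2$ and $1-\alpha/2$. Any quantile $q$ of $p_\delta$ satisfies

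$$\frac{\partial q}{\partial\delta}=\frac1{p_\delta(q)}\int_q^\infty(K-\bar K)\,p_\delta\,dg=-\frac1{p_\delta(q)}\int_{-\infty}^q(K-\bar K)\,p_\delta\,dg,$$

where $\bar K=\int Kp_\delta\,dg$. We have $|K|\le n$ and $e^{-2n}\le p_\delta/\varphi\le e^{2n}$. Hence

$$\Big|\frac{\partial q}{\partial\delta}\Big|\le2ne^{4n}\,\frac{1-\Phi(|q|)}{\varphi(q)},$$

which is bounded uniformly in $\alpha$, $r$ and $\delta$.

At $\delta=0$ the length does not depend on $r$. As $\delta\to0$, the density of the law of $r$ relative to its law at $\delta=0$ tends to $1$ uniformly. By bounded convergence, we may therefore differentiate the quantiles and then average under the normal population.

Under that population $r_i\sim N(0,1-1/n)$, so

$$E\big(K(g)-\bar K\big)=ne^{-\omega^2/2}\Big(e^{\omega^2/(2n)}\cos(\omega g/\sqrt n)-1\Big),$$

an even function of $g$. The derivative of $\sqrt n\,L_n(\alpha)$ is $2/\varphi(z_{\alpha/2})$ times the integral of this function against $\varphi$ over $(z_{\alpha/2},\infty)$. Integrating with respect to $W$ gives

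$$\frac{\partial}{\partial\delta}\,\sqrt n\int L_n\,dW\,\Big|_{\delta=0}=2ne^{-\omega^2/2}\,\Psi(\omega/\sqrt n),$$

where

$$\Psi(s)=\int_0^\infty\big(e^{s^2/2}\cos sg-1\big)w(g)\varphi(g)\,dg,\qquad w(g)=\int_{\{z_{\alpha/2}<g\}}\frac{dW(\alpha)}{\varphi(z_{\alpha/2})}.$$

The assumption on $W$ implies $\int_0^\infty(1+g^2)w\varphi\,dg<\infty$. So $\Psi(s)/s^2$ has a finite limit as $s\to0$.

Equality of the two derivatives for all $\omega$ says that $\Psi(s)/s^2$ is unchanged when $s$ is multiplied by $\sqrt{n/m}$. Having a limit at $0$, it is constant. The cosine transform of $w\varphi$ therefore has the form $(c_0+c_1s^2)e^{-s^2/2}$, which means that $w(g)=b_0+b_1g^2$.

Since $w(0+)=0$, we have $b_0=0$. Thus the image of $W$ under $\alpha\mapsto z_{\alpha/2}$ has density $2b_1z\varphi(z)$, that is, $dW=b_1z_{\alpha/2}\,d\alpha$. Normalization gives $b_1=\sqrt{\pi/2}$. ∎

For $m=kn$ with $k\ge2$, Corollary 1 is the converse of Theorem 3. Taking $W$ to be a point mass shows that, for every level and every $m>n$, some symmetric log-concave population has $L_m(\alpha)>\sqrt{n/m}\,L_n(\alpha)$.

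### 2.4 Miscellaneous Results

The first example shows how badly a fixed level can behave. The second applies Theorem 1 to the gamma family.

*Example 1.* Fix $0<p<\alpha<1$ and $d>2$. Let $f$ be the mixture of uniform densities on intervals of unit length centered at $-d$, $0$ and $d$, with weights $p/2$, $1-p$ and $p/2$. Then $L_1(\alpha)\le1$.

In a sample of size two, exactly one error comes from the central component with probability $2p(1-p)$. The fiducial distribution then consists of two parts of mass $1/2$, separated by a gap of length at least $d-1$. Hence $L_2(\alpha)\ge2p(1-p)(d-1)$, and $L_2(\alpha)/L_1(\alpha)\to\infty$ as $d\to\infty$. Nevertheless $A_2<A_1/\sqrt2$ for every $d$. □

*Example 2.* Taking logarithms turns a scale family into a location family. For the gamma scale parameter, Pitman's interval becomes the logarithm of the standard interval studied by Kagan and Malinovsky (2013). Let $\gamma_{x;u}$ be the quantile of order $u$ of the gamma distribution with shape $x$ and unit scale, and put

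$$\lambda(x)=\frac12\int_0^1z_{\alpha/2}\log\frac{\gamma_{x;1-\alpha/2}}{\gamma_{x;\alpha/2}}\,d\alpha .$$

Apply Theorem 1 to two observations with shapes $x$ and $y$ and a common scale. This gives $\lambda(x+y)^{-2}>\lambda(x)^{-2}+\lambda(y)^{-2}$ for all $x,y>0$. □

## 3 An Open Problem

Theorem 1 is the exact counterpart of the first inequality in (1). The exact counterpart of the second would be

$$\sqrt{n+1}\,A_{n+1}\le\sqrt n\,A_n. \tag{7}$$

We have proved (7) only for $n=1$. For larger $n$, Theorem 2 guarantees a relative decrease of about $(\sqrt2-1)/n$, while (7) asks for about $1/(2n)$. The normal population shows that nothing beyond (7) is possible. Equivalently, we do not know whether the factor $1.1$ in Corollary 2 can be replaced by $1$.

## References

Chafaï, D., 2004. Entropies, convexity, and functional inequalities. J. Math. Kyoto Univ. 44, 325–363.

Kagan, A. M., Malinovsky, Y., 2013. Monotonicity in the sample size of the length of classical confidence intervals. Statist. Probab. Lett. 83, 78–82.

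Kagan, A. M., Yu, T., Barron, A., Madiman, M., 2013. Contribution to the theory of Pitman estimators. arXiv:1302.3238.

Latała, R., Oleszkiewicz, K., 2000. Between Sobolev and Poincaré. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1745, Springer, 147–168.

Pitman, E. J. G., 1939. The estimation of the location and scale parameters of a continuous population of any given form. Biometrika 30, 391–421.

Proschan, F., 1965. Peakedness of distributions of convex combinations. Ann. Math. Statist. 36, 1703–1706.

Rioul, O., 2017. Yet another proof of the entropy power inequality. IEEE Trans. Inform. Theory 63, 3595–3599.

Tanaka, H., 1973. An inequality for a functional of probability distributions and its application to Kac's one-dimensional model of a Maxwellian gas. Z. Wahrsch. Verw. Gebiete 27, 47–52.
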